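# Two Priors Are Enough for Open-Minded Modesty

Claude

*Autonomous unpublished manuscript*

Belot (2013) complains that Bayesians are too sure of themselves. Ask an open-minded Bayesian to work out whether an endless stream of digits is periodic. On most streams, in the topological sense of 'most', she will never settle on the right answer. Yet if her credences are given by one countably additive probability function, she is certain that she will. Weatherson (2015) replies that an *imprecise* Bayesian, whose credences are given by a set of such functions, can do better. He constructs a set that is open-minded about periodicity, and each of whose members gives probability at least 1/2 to the set's failing.

I'll give a much shorter proof of that theorem. The idea is to build two priors so that every digit changes the mind of exactly one of them, and the value of the digit determines which. A suitable choice of digits can then bring both to either answer, so the pair is open-minded. But they disagree at every second stage, so the pair fails on every stream. This also raises Weatherson's 1/2 to 1.

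The only earlier proof I know is Weatherson's own.¹ He mixes the fair-coin measure with a measure on the periodic sequences, and estimates a series to find when the mixture favours periodicity. He then builds infinitely many sequences on which it keeps changing its mind, shows that they all avoid a certain pattern of repetition, and forms a family of further mixtures that put weight on them. That takes seven lemmas. The proof below takes one, and uses none of his.

## 1 Belot's Problem

A *sequence* is an infinite sequence of 0s and 1s, and a *string* is a finite one. An agent is shown an unknown sequence $X$, one digit at a time. She cares about the proposition $p$ that $X$ is periodic, that is, consists of some nonempty string repeated forever.

No finite amount of data decides $p$. Any nonempty string $t$ is the start of $ttt\ldots$, which is periodic. It is also the start of $t1000\ldots$, which is not, since it has a last 1. This is the only feature of periodicity that will matter.

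A *prior* is a countably additive probability function on the Borel sets of sequences that gives positive probability to each initial string. I'll write $\Pr(\cdot\mid s)$ for probability conditional on $X$ beginning with the string $s$. The one background result I need is the usual form of Kolmogorov's extension theorem: specifying the probabilities of the two possible next digits after each string determines a unique countably additive probability function on the Borel sets.

A prior *succeeds* on a sequence if, as that sequence is revealed, its conditional probability for $p$ is from some point on strictly on the correct side of 1/2. Belot's complaint rests on the fact that every prior gives probability 1 to its own success.

## 2 What Has to Be Shown

An imprecise agent has a *representor*, a nonempty set $R$ of priors, and she learns by conditionalising each of them. Weatherson considers several ways to carry Belot's notions over to representors. These are the ones he adopts.²

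- **Open-mindedness.** Every string has extensions $t$ and $u$ such that, for all $\Pr\in R$, we have $\Pr(p\mid t)>1/2$ and $\Pr(p\mid u)<1/2$.
- **Success.** $R$ succeeds on a sequence if there is a stage after which all its members always have their conditional probability for $p$ strictly on the correct side of 1/2. Otherwise it *fails* on that sequence.
- **Modesty.** There is a $c<1$ such that every member of $R$ gives probability less than $c$ to the set of sequences on which $R$ succeeds.

Note that open-mindedness requires the *same* evidence to convince every member. So we can't just choose two priors that always disagree.

Weatherson's theorem (Theorems 6 and 9 in the preprint of his paper) says that there is an open-minded representor, every member of which gives probability at least 1/2 to that representor's failing. In particular, open-mindedness and modesty are compatible.

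## 3 Meeting the Challenge with Two Priors

Imagine two people, Ann and Bob, watching the digits. At each stage each of them has a *guess*, which is a complete sequence beginning with the data so far. We'll arrange that their guesses always differ about the very next digit. So each new digit refutes exactly one guess.

Ann's first guess is $000\ldots$ and Bob's is $111\ldots$. When a digit arrives, the guess that survives is kept. The refuted guess is replaced by one that

1. fits the data, including the new digit;
2. differs from the surviving guess about the next digit; and
3. is periodic if and only if the refuted guess was not.

The first two conditions just say that the new guess begins with a certain string $t$. So we can meet the third by taking $ttt\ldots$ or $t1000\ldots$, as appropriate. This defines both guesses after every string.

Now turn the guessers into priors. After any string of length $m\geq 0$, let $\Pr_A$ give probability $2^{-(m+3)}$ to the next digit's refuting Ann's current guess, and the remaining probability to the other digit. Define $\Pr_B$ in the same way from Bob's guesses. Every string gets positive probability, so these are priors. Let $R=\{\Pr_A,\Pr_B\}$.

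**Lemma 1.** *If $g$ is Ann's guess after $s$, then $\Pr_A(X=g\mid s)\geq 3/4$. The same goes for Bob and $\Pr_B$.*

*Proof.* If $X$ begins with $s$ and is not $g$, then for some $m$, no less than the length of $s$, it matches $g$ for $m$ digits and departs from $g$ at the next. After those $m$ digits Ann's guess is still $g$. So this event has probability at most $2^{-(m+3)}$ given $s$. Summing over $m$,
$$\Pr\nolimits_A(X\neq g\mid s)\leq \tfrac18+\tfrac1{16}+\tfrac1{32}+\cdots=\tfrac14 .$$
The argument for Bob is the same. ∎

Say that a prior's *verdict* after $s$ is Yes if $\Pr(p\mid s)>1/2$, and No if $\Pr(p\mid s)<1/2$. By Lemma 1, each of our priors says Yes when its owner's guess is periodic, and No when it isn't. So the replacement rule tells us:

> (∗) After any string, one of the two possible next digits reverses Ann's verdict alone, and the other reverses Bob's alone.

**Theorem 2.** *$R$ is open-minded.*

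*Proof.* Take any string and either verdict. By (∗), we can append one digit for each prior that lacks that verdict, after which both have it. ∎

**Theorem 3.** *$R$ fails on every sequence. So both its members give probability 1 to its failing.*

*Proof.* Both verdicts start at Yes, and by (∗) each digit reverses exactly one. So after any odd number of digits the verdicts differ, and one of them is wrong. ∎

That proves Weatherson's theorem. Two priors are the fewest that could do the job, since a lone prior is certain of its own success. Ann and Bob are no exceptions to this. Each is certain of succeeding, and certain that the other will not.³

## 4 Objections and Replies

The proof is complete, but there are three worries one might have about the example. The last two are ones Weatherson raises about his own. He closes by asking for a representor that is widely open-minded and resiliently modest.

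**Objection 1.** *The example is too extreme. A representor should be convex, and a modest agent should merely doubt that she will succeed, rather than be sure that she won't.*

**Objection 2.** *Modesty should survive learning. Weatherson's representor collapses to a single, immodest, prior on certain evidence.*

**Objection 3.** *Belot's problem arises for any dense Borel set of sequences with a dense complement. Periodicity is only one such hypothesis.*

**Reply.** Both features mentioned in the first objection can be removed. Fix any $c$ with $0<c<1$, and for $i=A,B$ let
$$Q_i=c\,\Pr\nolimits_A(\cdot\mid 1)+(1-c)\,\Pr\nolimits_i(\cdot\mid 0).$$
After an initial 0 these priors behave like Ann and Bob, and after an initial 1 both behave like Ann. So the new pair is open-minded, and fails on every sequence beginning with 0. On a sequence beginning with 1, it succeeds provided Ann is refuted only finitely often, since her last guess is then the truth. That proviso has $\Pr_A$-probability 1, because the probability of any refutation after the first $n$ digits is at most $\sum_{m\geq n}2^{-(m+3)}$, which tends to 0. So both members give the pair's success probability exactly $c$.

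For convexity, take all mixtures of the two priors, in either example. A conditional probability of a mixture is a weighted average of the conditional probabilities of its components. So whenever the two priors share a verdict, all their mixtures share it. Open-mindedness, the success set and the probability of success are therefore unchanged.

The second objection doesn't touch $R$. It fails on every sequence, so its members give failure probability 1 conditional on any string whatever.

As for the third, the construction handles countably many hypotheses at once. Define open-mindedness and failure for a set $H$ by putting '$X\in H$' in place of $p$.

**Theorem 4.** *Let $H_1,H_2,\ldots$ be Borel sets of sequences, each dense and with a dense complement. There is a two-member representor that, for every $k$, is open-minded about $H_k$ and fails about $H_k$ on every sequence.*

*Proof.* Divide the positions of the digits into consecutive blocks of two. Assign each block to a hypothesis, so that each hypothesis gets infinitely many blocks. Run the construction of section 3 with one change. When the refuting digit lies in a block assigned to $H_k$, the third condition becomes: the new guess is in $H_k$ if and only if the refuted guess was not. Such a guess exists, since the density assumptions say that every string has continuations both in and out of $H_k$.

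Lemma 1 is unaffected, so each prior's verdict on $H_k$ always follows its owner's guess. Hence (∗) holds for verdicts on $H_k$ at both digits of any block assigned to $H_k$. Any string can be extended to end just before such a block, and at most two more digits then give both priors whichever verdict we like. And on any sequence, the verdicts differ either just before or just after the first digit of each such block. So infinitely often one of them is wrong. ∎

No representor is open-minded about *all* of Belot's hypotheses. Take any member $\Pr$. Only countably many sequences have positive probability, so we can choose for each string a continuation with probability 0. The chosen sequences form a countable dense set, with a dense complement, and $\Pr$ gives that set probability 0 after every string.

I don't suggest that Ann and Bob are sensible inquirers. Like the original, this is a consistency proof, and it leaves open what a fully rational representor would look like. What it shows is that reconciling open-mindedness with modesty takes only two priors and a geometric series.

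## Notes

¹ Other replies to Belot take different routes. Elga (2016) and Nielsen and Stewart (2019) appeal to merely finitely additive probabilities, whereas the theorem discussed here keeps countable additivity. Cisewski et al. (2018) dispute Belot's standard of modesty.

² Weatherson allows one of the inequalities in open-mindedness to be weak, so my version is slightly more demanding. He also mentions a more lenient notion of success, on which each member may settle down at its own stage. For finite representors the two notions coincide, so Theorem 3 holds on either. The success set as defined in the text is always Borel, since the condition at each stage depends only on the data so far and the truth value of $p$.

³ Some of the ingredients are familiar. Keeping a guess until it is refuted is a standard device in formal learning theory; see Gold (1967) and Angluin (1980). Using summable error probabilities to concentrate a posterior on one sequence is also standard; for a recent use in work on convergence to the truth, see Li (2026). And pairs of Bayesians, each sure that the other's posterior will misbehave, appear in Freedman (1965), who obtains them by a category argument in the setting of independent sampling from a countably infinite set. What I have added is the rule that makes the two guessers differ about every next digit, and so yields (∗).
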